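# On the exact guarantees of the controllability parameter in model predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In model predictive control (MPC) without terminal conditions, the control horizon can be certified through the largest ratio $\Phi_N$ between the last and the first predicted stage cost. Giselsson and Rantzer showed that this parameter gives the performance level $1-\kappa\Phi_N$, where $\sqrt\kappa$ is the norm of the dynamics matrix in the metric of the cost. This paper determines how much the parameter really guarantees. For $\kappa\ge1$, the exact worst-case performance level is $1-(2\sqrt\kappa-1)\Phi_N$. For every horizon, the exact stability threshold on $\Phi_N$ is found in closed form. The worst cases are constrained systems in which the controller keeps postponing its own plan. Without constraints, $\sqrt\kappa\,\Phi_N<1$ suffices and the performance loss is at most $4\kappa\Phi_N^2$. A stopping condition carries the improvement over to optimization algorithms that are terminated early.

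**Index Terms.** Model predictive control, controllability parameter, performance guarantee, stability

## I. Introduction

Stability results for MPC are of two kinds. The first kind uses a terminal cost and a terminal set [2], which are awkward in distributed control because they couple all subsystems. The second kind uses a sufficiently long horizon [3], [4]. Horizon bounds that follow from upper bounds on the value function are given in [5], with extensions to state constraints in [6], to detectable costs in [7] and to weighted tails in [8]. The bounds in [5], [7] are tight within classes of nonlinear systems and do not exploit convexity. In [9], horizons are shortened by weakening the requirement that the value function decreases in every step.

For linear systems with polytopic constraints, a horizon can also be checked by computation. Stability is undecidable in general [10], so sufficient tests are used. One is the direct search for a failure of the value function decrease in [11]. Another is due to Giselsson and Rantzer [1]. They bound a controllability parameter $\Phi_N$ by a mixed integer linear program (MILP), and prove that the closed loop cost is at most $1/(1-\kappa\Phi_N)$ times the optimal cost. The factor $\kappa$ can be very large, for instance when some states are lightly weighted.

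We ask what the two numbers $\kappa$ and $\Phi_N$ actually imply about the closed loop. To our knowledge this has not been asked before. The answer is that $\kappa$ can be replaced by $2\sqrt\kappa-1$, and by nothing smaller. The MILP in [1] is unchanged, but for large $\kappa$ its target value is relaxed by a factor of about $\sqrt\kappa/2$. We also find the exact stability threshold for each horizon.

The guarantees come from a standard strong convexity inequality, which [1, Lemma 3] uses to bound the error of the optimization algorithm. Here it is applied to two consecutive plans. Most of the work is in the converse. A counterexample must behave badly along one trajectory while having a small ratio at every state.

For unconstrained problems, identities for Riccati differences are classical [12]. Second order performance bounds with problem dependent constants are given in [13], and worst-case effects of horizon truncation are studied in [14]. We obtain a second order bound that depends only on $\sqrt\kappa\,\Phi_N$. Our converse shows that no such bound holds with constraints.

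Section II contains the setup. The guarantees are presented in Section III and shown to be tight in Section IV. Section V gives an example and Section VI concludes. The longer proofs are in the Appendix.

## II. Problem setup and preliminaries

The system and the stage cost are
$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathcal X,\quad u_t\in\mathcal U,\qquad \ell(x,u)=\tfrac12(x^TQx+u^TRu).$$
A problem is *admissible* if $(A,B)$ is controllable, $Q$ and $R$ are positive definite, and $\mathcal X$ and $\mathcal U$ are bounded polytopes with the origin in their interiors. These are the assumptions of [1]. The partition into subsystems used there plays no role in the guarantees. The optimal infinite horizon cost from $x$ is denoted $V_\infty(x)$.

Fix a horizon $N\ge2$. A *plan* from $x$ is a sequence $\mathbf y=(z_\tau,v_\tau)_{\tau=0}^{N-1}$ in $\mathcal X\times\mathcal U$ with $z_0=x$, $z_{\tau+1}=Az_\tau+Bv_\tau$ and $v_{N-1}=0$. The last requirement is no restriction, since $v_{N-1}$ affects no state in the plan. We call $z_{N-1}$ the *end point*. The controller solves
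$$V_N(x)=\min\{P(\mathbf y):\mathbf y\text{ is a plan from }x\},\qquad P(\mathbf y)=\sum_{\tau=0}^{N-1}\ell(z_\tau,v_\tau).$$
The minimizer is written $(z^*_\tau(x),v^*_\tau(x))$. The feedback is $\nu(x)=v_0^*(x)$, and $V_{\infty,\nu}(x)$ is its closed loop cost. Note that $V_N\le V_\infty$.

### A. Notation

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ use the weight $Q$ for states and $R$ for inputs, and are summed over the entries of pairs and sequences. Thus $P(\mathbf y)=\frac12\|\mathbf y\|^2$. The Euclidean norm is $|\cdot|$, and $\ell^*(x)=\frac12\|x\|^2$. Along a closed loop trajectory, $\ell_t=\ell(x_t,u_t)$, and $w_t$ is the end point of the plan used at time $t$.

### B. Definitions and assumptions

Let
$$\mathbb X_N=\{x: V_N(x)<\infty,\ Az^*_{N-1}(x)\in\operatorname{int}\mathcal X\}.$$
As in [1], the guarantees concern trajectories that remain in this set. The initial states for which this happens under $\nu$ form the set $\mathbb X_{\rm rf}$.

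**Definition 1** ([1]). The controllability parameter $\Phi_N$ is the smallest number such that
$$\ell^*(z^*_{N-1}(x))\le\Phi_N\,\ell(x,v_0^*(x))\qquad\text{for all }x\in\mathbb X_N .$$

Let $\kappa$ be the smallest number with $A^TQA\preceq\kappa Q$. We assume $\kappa\ge1$, which holds unless $A$ is a strict contraction, and put $a=\sqrt\kappa$. We also use the numerical radius of $A$, truncated below at one:
$$\omega=\max\big\{1,\ \max\{|z^*QAz|:z\in\mathbb C^n,\ z^*Qz=1\}\big\}\le a .$$
By Parseval's identity, every finite sequence satisfies
$$\sum_{t=1}^T\langle w_t,Aw_{t-1}\rangle\le\omega\sum_{t=0}^T\|w_t\|^2. \tag{1}$$

## III. Stability and performance

### A. Main ideas

The analysis in [1] bounds the next optimal cost by the cost of the shifted plan, which ends at $Aw_t$. This charges $\ell^*(Aw_t)\le\kappa\Phi_N\ell_t$ in every step. However, Definition 1 also applies to the next plan, whose end point $w_{t+1}$ is therefore small. If $Aw_t$ is large, the two plans are far apart, and strong convexity makes the optimal one much cheaper. The saving cancels the term that is quadratic in $A$.

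**Lemma 1.** Let $\mathbf y$ be a plan with end point $w$, where $Aw\in\mathcal X$. Let $\mathbf y^+$ be a plan from $z_1$ with end point $w^+$ and $P(\mathbf y^+)\le V_N(z_1)+g$. Put
$$E=\sum_{\tau=0}^{N-2}\|(z^+_\tau-z_{\tau+1},\,v^+_\tau-v_{\tau+1})\|^2 .$$
Then, for every $s\in(0,1]$,
$$P(\mathbf y^+)\le P(\mathbf y)-\ell(z_0,v_0)+(1-s)\Big(\langle w^+,Aw\rangle-\ell^*(w^+)-\frac E2\Big)+s\,\ell^*(Aw)+\frac gs. \tag{2}$$
If $g=0$, then (2) also holds for $s=0$, without the last term.

*Proof.* Let $\tilde{\mathbf y}$ be $\mathbf y$ with its first stage removed and $(Aw,0)$ appended. It is a plan from $z_1$, and so is $(1-s)\mathbf y^++s\tilde{\mathbf y}$. Hence
$$P(\mathbf y^+)-g\le(1-s)P(\mathbf y^+)+sP(\tilde{\mathbf y})-\tfrac{s(1-s)}2\|\mathbf y^+-\tilde{\mathbf y}\|^2 .$$
Insert $P(\tilde{\mathbf y})=P(\mathbf y)-\ell(z_0,v_0)+\ell^*(Aw)$ and $\|\mathbf y^+-\tilde{\mathbf y}\|^2=E+\|w^+-Aw\|^2$, and divide by $s$. For $g=0$, let $s\to0$. ∎

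### B. The stopping condition

The test in [1] compares a dual bound with the cost of the shifted plan, so it cannot see the saving in Lemma 1. We use the following test instead. The plans and the lower bounds can be produced by the adaptive constraint tightening of [1] together with [1, Lemma 1].

---
**Algorithm 1. Stopping condition**

**Input:** the state $x$ and a tolerance $\epsilon>0$.

**Do:** run the optimization algorithm to update a plan $\mathbf y$ from $x$ and a bound $D\le V_N(x)$.

**Until:** $P(\mathbf y)-D\le\epsilon\ell^*(x)$ and $Az_{N-1}\in\mathcal X$.

**Output:** $v_0$.

---

The optimality condition for the optimal plan $\mathbf y^*$ gives
$$\tfrac12\|\mathbf y-\mathbf y^*\|^2\le P(\mathbf y)-V_N(x). \tag{3}$$
Consequently, the loop ends for every nonzero $x\in\mathbb X_N$ if the gap $P(\mathbf y)-D$ tends to zero. At $x=0$ the zero plan is used.

**Theorem 1.** Let $s\in(0,1]$ and $\varphi=\big(\sqrt{\Phi_N}+\sqrt{\epsilon(1+\Phi_N)}\big)^2$. Assume that
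$$\alpha=1-\big(2a-1+s(a-1)^2\big)\varphi-\epsilon/s>0 .$$
Then every trajectory in $\mathbb X_N$ generated by Algorithm 1 converges to the origin and satisfies
$$\alpha\sum_{t\ge0}\ell_t\le V_N(x_0)\le V_\infty(x_0).$$

*Proof.* For an accepted plan with end point $w$, Definition 1, the Cauchy–Schwarz inequality and (3) give
$$\|w\|\le\sqrt{\Phi_N}\big(\|(x,v_0)\|+\|v_0-v_0^*\|\big)+\|w-z^*_{N-1}\|\le\sqrt{\Phi_N}\,\|(x,v_0)\|+\sqrt{\epsilon(1+\Phi_N)}\,\|x\| .$$
Thus $\ell^*(w_t)\le\varphi\ell_t$. Further, $\ell^*(Aw_{t-1})\le a^2\ell^*(w_{t-1})$ and
$$\langle w_t,Aw_{t-1}\rangle-\ell^*(w_t)\le a\,\ell^*(w_{t-1})+(a-1)\,\ell^*(w_t). \tag{4}$$
Sum (2) over $t=1,\dots,T$ with $g=\epsilon\ell_t$. The first plan costs at most $V_N(x_0)+\epsilon\ell_0$, and the last costs at least $\ell_T$. We obtain
$$\sum_{t=0}^T\ell_t\le V_N(x_0)+\Big(\big((1-s)(2a-1)+sa^2\big)\varphi+\frac\epsilon s\Big)\sum_{t=0}^T\ell_t .$$
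The factor in front of the last sum is $1-\alpha$. Let $T\to\infty$. Summability of $\ell_t$ gives $x_t\to0$. ∎

**Corollary 1.** If $\alpha=1-(2\sqrt\kappa-1)\Phi_N>0$, then $\alpha V_{\infty,\nu}\le V_\infty$ on $\mathbb X_{\rm rf}$.

*Proof.* Optimal plans are accepted for every $\epsilon$. Take $s=\sqrt\epsilon$ and let $\epsilon\to0$. ∎

**Remark 1.** This improves [1, Corollary 1] by $(\sqrt\kappa-1)^2\Phi_N$. By (2) and (4), the function that decreases by $\alpha\ell_t$ in each step is $V_N(x)-(a-1)\ell^*(z^*_{N-1}(x))$.

### C. Stability for a given horizon

The term $E$ was discarded above. It helps when the horizon is short, since each prediction is then revised only a few times. Put $\sigma_2(\omega)=\omega$ and, for $N\ge3$,
$$\sigma_N(\omega)=\max\Big\{p^2+q^2:\ p^2+q^2+\frac{(p-1)^2}{N-2}+\frac{q^2}{N-1}\le2\omega-1\Big\}. \tag{5}$$
The constraint is active at the maximum. Eliminating $q^2$ leaves a concave quadratic in $p$ with its vertex at $p=N-1$. The maximizer therefore has $p=N-1$ if this value is feasible. Otherwise it has the largest feasible $p$ and $q=0$. This gives
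$$\sigma_N(\omega)=\begin{cases}\left(\dfrac{1+\sqrt{(N-2)(2\omega(N-1)-N)}}{N-1}\right)^2,&\omega\le N(N-1)/2,\\[3mm] 2\omega\,(1-1/N),&\omega\ge N(N-1)/2.\end{cases}$$
As $N$ grows, $\sigma_N(\omega)$ increases from $\omega$ to $2\omega-1$. The following theorem is proven in Appendix A.

**Theorem 2.** If $\sigma_N(\omega)\Phi_N<1$, then there is a constant $C$ such that $V_{\infty,\nu}\le CV_N$ on $\mathbb X_{\rm rf}$. In particular, $x_t\to0$ for every $x_0\in\mathbb X_{\rm rf}$.

### D. Problems without constraints

Without constraints, both the threshold and the order of the loss improve. The proof is in Appendix B.

**Theorem 3.** Let $\mathcal X$ and $\mathcal U$ be the whole spaces. If $\omega\Phi_N<1$, then $(1-\omega\Phi_N)V_{\infty,\nu}\le V_\infty$. If $\theta=\sqrt\kappa\,\Phi_N<1$, then also
$$\Big(1-\frac{4\theta^2}{(1+\theta)^2}\Big)V_{\infty,\nu}\le V_\infty .$$
For every $N\ge2$ and $a>1$ there is a scalar problem with $\omega=a$ and $\omega\Phi_N=1$ whose closed loop is not asymptotically stable.

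**Remark 2.** The order $\theta^2$ cannot be improved. Take $x^+=ax+bu$, $Q=R=1$, $N=2$ and $b^2=a/\lambda-1$, with $\lambda\in(0,1)$. The closed loop pole is $\lambda$, and $\Phi_2=\lambda^2/(1+b^2\lambda^2)$. Moreover, $2V_{\infty,\nu}(1)=(1+b^2\lambda^2)/(1-\lambda^2)$, while deadbeat control gives $2V_\infty(1)\le1+a^2/b^2$. As $a\to\infty$, we get $\theta\to\lambda$ and $\limsup V_\infty/V_{\infty,\nu}\le1-\lambda^2$.

## IV. Tightness of the guarantees

The worst cases are built so that the controller plans to hold a level for one more step and then to descend along a profile $p_1,\dots,p_{N-1}$. Just beyond the horizon, the profile rises to $p_N$. Starting the descent at once would bring this rise into view, so the start is postponed in every step. The next lemma, proven in Appendix C, realizes this behavior in an admissible problem and controls the ratio at all other states.

**Lemma 2.** Let $N\ge3$, $a\ge1$, $\lambda\in(0,1]$, $q\ge0$ and
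$$p_1>p_2\ge\dots\ge p_{N-1}=1<p_N<a/\lambda .$$
Put
$$\beta_1=\frac1{p_1}\sum_{\tau=1}^{N-2}\lambda^{2\tau}p_\tau(p_\tau-p_{\tau+1}),\qquad\beta_2=\frac{Nq}{2(N-1)},\qquad\varphi_0=\frac{\lambda^{2(N-1)}}{p_1^2+q^2}.$$
Assume that
$$\beta_1p_1+\beta_2q<\lambda^{2(N-1)}(p_N-1). \tag{6}$$
If $q>0$, assume also that $\lambda=1$ and $\beta_1q\le\beta_2p_1$. Let $\varphi>\varphi_0$, $\vartheta\in(0,1)$ and $T\in\mathbb N$, where $T=\infty$ is allowed if $\lambda=1$. Then there are an admissible problem with $\sqrt\kappa=\omega=a$, a state $x_0$ and a number $\Lambda>0$ with the following properties.

1. Every $x\in\mathcal X$ has a plan, and $\ell^*(z^*_{N-1}(x))\le\varphi\,\ell(x,v_0^*(x))$.
2. Under $\nu$, we have $x_t\in\mathbb X_N$ and $\|x_t\|^2\ge(1-\vartheta)\Lambda^2p_1^2\lambda^{2t}$ for all $t\le T$.
3. $V_\infty(x_0)<\infty$. If $q=0$, then $2V_\infty(x_0)\le(1+\vartheta)\Lambda^2\sum_{\tau=0}^{N-1}\lambda^{2\tau}p_{\tau+1}^2$.

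**Theorem 4.**

(a) Let $N\ge2$, $a>1$ and $\varphi>1/\sigma_N(a)$. There are an admissible problem with $\sqrt\kappa=\omega=a$ and $\Phi_N\le\varphi$, and a state $x_0\in\mathbb X_{\rm rf}$ with $V_\infty(x_0)<\infty$, such that the closed loop trajectory stays bounded away from the origin.

(b) Let $a\ge1$ and $0<\varphi<1/(2a-1)$. Then
$$\inf\frac{V_\infty(x_0)}{V_{\infty,\nu}(x_0)}=1-(2a-1)\varphi .$$
The infimum is over all $N\ge2$, all admissible problems with $\kappa=a^2$ and $\Phi_N\le\varphi$, and all nonzero $x_0\in\mathbb X_{\rm rf}$.

*Proof.* (a) For $N=2$, take $x^+=ax+bu$ with $b=\sqrt{a-1}$, $Q=R=1$, $|x|\le1$ and $|u|\le a/b$. Then $\nu(x)=-bx$, $z_1^*(x)=x$ and $\Phi_2=1/a$. Every $x$ with $|x|<1/a$ is an equilibrium in $\mathbb X_2$, although it can be steered to zero in one step.

For $N\ge3$, choose $a'\in(1,a)$ with $\varphi>1/\sigma_N(a')$. Let $(p,q)$, with $q\ge0$, be the maximizer in (5) for $\omega=a'$. Then $p>1$. Let $p_1,\dots,p_{N-1}$ decrease linearly from $p$ to $1$, and take $p_N\in(a',a)$ and $\lambda=1$. We have
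$$2(\beta_1p+\beta_2q)=p^2-1+\frac{(p-1)^2}{N-2}+q^2+\frac{q^2}{N-1}=2(a'-1),$$
so (6) holds. If $q>0$, then $p=N-1$ and
$$\frac{\beta_1}p=\frac{N(N-1)/2-1}{(N-1)^2}<\frac{\beta_2}q .$$
Since $\varphi_0=1/\sigma_N(a')$, Lemma 2 with $T=\infty$ gives the claim.

(b) Corollary 1 gives the lower bound. For the upper bound, fix $\psi\in(0,\varphi)$ and put $\gamma^*=2(a-1)\psi/(1-\psi)<1$. If $a>1$, fix $\gamma\in(0,\gamma^*)$. If $a=1$, take $\gamma=N^{-2}$. With $c=\psi^{1/(2N-2)}$, let
$$q=0,\qquad\lambda=c^{1-\gamma},\qquad p_\tau=c^{-\gamma(N-1-\tau)}\ \ (\tau<N),\qquad p_N=a\lambda^{-1/2}.$$
Then $\varphi_0=\psi c^{-2\gamma}<\varphi$ for large $N$, and
$$\lambda^{-2(N-1)}\beta_1p_1=(1-c^\gamma)\sum_{k=1}^{N-2}c^{-2k}\le(1+o(1))\,\frac\gamma2\Big(\frac1\psi-1\Big).$$
If $a>1$, the limit of the right-hand side is less than $a-1$. If $a=1$, the right-hand side is $O(N^{-2})$, while $p_N-1$ is of order $1/N$. In both cases (6) holds for large $N$.

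Apply Lemma 2 with $T$ large and $\vartheta$ small. Its bound on $V_\infty(x_0)/\sum_{t\le T}\ell_t$ is then arbitrarily close to
$$(1-\lambda^2)\Big(\frac{1-\psi}{1-c^2}+\varphi_0p_N^2\Big)=(1-\gamma)(1-\psi)+o(1)\qquad(N\to\infty).$$
As $\gamma\to\gamma^*$ and $\psi\to\varphi$, this tends to $1-(2a-1)\varphi$.

It remains to keep the trajectory in $\mathbb X_N$ after time $T$. From the problem in Lemma 2, form the chain of subsystems
$$x^0_{t+1}=u^0_t,\qquad x^i_{t+1}=Ax_t^{i-1}+Bu_t^i\quad(1\le i\le T+N-1).$$
Give $x^i$ and $u^0$ the constraint set $\mathcal X$ and the weight $Q$. Give the other inputs $\mathcal U$ and $R$. The chain has the same $\kappa$. It is controllable by the Hautus test, since its dynamics matrix is nilpotent and $[A\ B]$ has full row rank.

The optimization problem of the chain separates along the diagonals on which $i-\tau$ is constant. A diagonal that starts in a subsystem $i\le T$ is a copy of the original problem. One that starts at $i>T$ leaves the chain before the last stage. One that enters through $u^0$ has the optimal solution zero. By property 1, the chain therefore has $\Phi_N\le\varphi$.

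From the state $(x_0,0,\dots,0)$, the chain reproduces the original plans up to time $T$. Afterwards all its end points are zero. This state is thus in $\mathbb X_{\rm rf}$. Its closed loop cost is at least $\sum_{t\le T}\ell_t$, and its optimal cost is at most $V_\infty(x_0)$. ∎

## V. Numerical example

Table I lists the values of $\Phi_N$ below which convergence is guaranteed. The first row has the value of $\kappa$ from the example in [1], for which the gain is small. The gain grows without bound with $\kappa$.

**Table I. Thresholds on $\Phi_N$ when $\omega=\sqrt\kappa$.**

| $\kappa$ | from [1] | exact, all $N$ | exact, $N=6$ | exact, $N=2$ or unconstrained |
|---|---|---|---|---|
| 1.22 | 0.820 | 0.827 | 0.829 | 0.905 |
| 4 | 0.250 | 0.333 | 0.347 | 0.500 |
| 100 | 0.010 | 0.053 | 0.060 | 0.100 |

Consider $x^+=4x+3u$ with $Q=R=1$, $|x|\le1.6$, $|u|\le1$ and $N=2$. The feedback is $-1.2x$, saturated at $\pm1$, and $\mathbb X_2=(-0.85,0.85)$ is invariant. The ratio in Definition 1 is $4/61$ for $0<|x|\le5/6$ and $(4|x|-3)^2/(1+x^2)$ beyond that. Hence $\Phi_2=64/689$.

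Since $\kappa\Phi_2\approx1.49$, the bound in [1] gives nothing. Corollary 1 gives $\alpha=241/689\approx0.35$. Theorem 1 gives $\alpha>0.13$ for $\epsilon=0.001$ and $s=0.03$. If the constraints are removed, then $\kappa\Phi_2=64/61$ is still above one. Theorem 3 guarantees the level $0.827$, and the true level is $0.932$.

## VI. Conclusions

The controllability parameter guarantees the performance level $1-(2\sqrt\kappa-1)\Phi_N$, and it guarantees convergence below the threshold $1/\sigma_N(\omega)$. Neither statement can be improved for admissible problems. We have not determined the exact performance level at a fixed horizon, or the behavior exactly at the threshold for $N\ge3$. The best constant in the unconstrained second order bound is known only to lie between 1 and 4.

## Appendix

### A. Proof for Theorem 2

Fix $x_0\in\mathbb X_{\rm rf}$ and $T\ge N$. Put $W^2=\sum_{t=0}^T\|w_t\|^2$, and let $E_t$ be the term $E$ for the plans at times $t-1$ and $t$. Sum (2) with $g=s=0$, and use (1) and $\|w_0\|^2\le2V_N(x_0)$. This gives
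$$2\sum_{t<T}\ell_t+2V_N(x_T)+\sum_{t=1}^TE_t\le4V_N(x_0)+(2\omega-1)W^2. \tag{7}$$

For $N-1\le k\le T+N-1$, let $(\hat x_k,\hat u_k)$ be the value assigned to time $k$ by the plan made at time $\min(k,T)$. Put $X^2=\sum_k\|\hat x_k\|^2$ and $U^2=\sum_k\|\hat u_k\|^2$. The first two terms in (7) add up to at least $X^2+U^2$.

The first prediction for time $k$ is $(w_{k-N+1},0)$. Its input is revised at most $N-1$ times. Its state is revised at most $N-2$ times, because the one-step prediction is exact. The squared revisions are distinct terms of $\sum_tE_t$. For $N\ge3$, the Cauchy–Schwarz and triangle inequalities give
$$\sum_tE_t\ge\sum_k\Big(\frac{\|\hat x_k-w_{k-N+1}\|^2}{N-2}+\frac{\|\hat u_k\|^2}{N-1}\Big)\ge\frac{(X-W)^2}{N-2}+\frac{U^2}{N-1}.$$
Hence
$$X^2+U^2+\frac{(X-W)^2}{N-2}+\frac{U^2}{N-1}\le4V_N(x_0)+(2\omega-1)W^2. \tag{8}$$
For $N=2$ we have $X=W$, and (8) holds without its third term.

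Lemma 1 with $s=1$ gives $V_N(x_{t+1})\le(1+\kappa\Phi_N)V_N(x_t)$. So $2\sum_{t\le N-2}\ell_t\le C_0V_N(x_0)$ for a constant $C_0$, and
$$W^2\le2\Phi_N\sum_{t\le T}\ell_t,\qquad 2\sum_{t\le T}\ell_t\le C_0V_N(x_0)+X^2+U^2. \tag{9}$$

Suppose that no constant $C$ exists. Then $V_N(x_0)=o(X^2+U^2)$ along a sequence of pairs $(x_0,T)$. By (8), the points $(X/W,U/W)$ are eventually bounded, and $V_N(x_0)=o(W^2)$. A limit point $(p,q)$ satisfies the constraint in (5) if $N\ge3$. It satisfies $p=1$ and $1+q^2\le\omega$ if $N=2$. Then (9) gives $1\le\Phi_N(p^2+q^2)\le\Phi_N\sigma_N(\omega)$, a contradiction. ∎

### B. Proof for Theorem 3

Write $V_k(x)=\frac12x^TP_kx$, $\Delta=P_N-P_{N-1}\succeq0$, $\nu(x)=Kx$ and $z^*_{N-1}(x)=\Psi x$.

An optimal plan is orthogonal to all plans from zero. So the inner product of the optimal $k$-stage plan from $x'$ with any $k$-stage plan from $x$ is $x'^TP_kx$. Apply this to the optimal $N$-stage plan from $x'$ and the shifted plan from $x_t$, where $t\ge1$. Apply it again, with the roles exchanged, to their first $N-1$ stages, on which the shifted plan is optimal. Subtraction gives
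$$x'^T\Delta x_t=\langle\Psi x',Aw_{t-1}\rangle. \tag{10}$$
Since $V_{N-1}(x_t)=V_N(x_{t-1})-\ell_{t-1}$, it follows that
$$V_N(x_t)=V_N(x_{t-1})-\ell_{t-1}+\tfrac12\langle w_t,Aw_{t-1}\rangle. \tag{11}$$
Summing (11) and using (1) and $V_N(x_T)\ge\ell_T$ proves the first bound.

For the second bound, let $y=(x_t,Kx_t)_{t\ge0}$ be the closed loop trajectory and $y^*$ the optimal infinite trajectory. Put $d=y-y^*=(d_t,d'_t)_{t\ge0}$, so that $d_0=0$. Optimality gives $\langle y^*,d\rangle=0$. Hence $V_\infty/V_{\infty,\nu}=1-\rho^2$, where $\rho=\|d\|/\|y\|$. We may assume $d\ne0$.

With $S=R+B^TP_{N-1}B\succeq R$, completion of squares gives
$$\|(x,u)\|^2+(Ax+Bu)^TP_{N-1}(Ax+Bu)=x^TP_Nx+(u-Kx)^TS(u-Kx).$$
Sum the bilinear form of this identity along the pairs $(y,d)$ and $(d,d)$. With $e_t=d_t'-Kd_t$ and $D=\sum_td_t^T\Delta d_t$, the results are
$$\|d\|^2=\langle y,d\rangle=\sum_{t\ge1}d_t^T\Delta x_t,\qquad\|d\|^2\ge D+\|e\|^2. \tag{12}$$
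By (10), (12) and Definition 1,
$$\|d\|^2=\sum_{t\ge1}\langle\Psi d_t,Aw_{t-1}\rangle\le\theta\,\|y\|\,\|(d_t,Kd_t)_t\|\le\theta\,\|y\|\,(\|d\|+\|e\|).$$
In particular, $\theta>0$. By (10) we also have $\sum_{t\ge1}x_t^T\Delta x_t\le\theta\|y\|^2$. The Cauchy–Schwarz inequality for $\Delta$ then gives $\|d\|^4\le D\theta\|y\|^2$, and so $\|e\|^2\le(1-\rho^2/\theta)\|d\|^2$. Together,
$$\rho\le\theta\big(1+\sqrt{1-\rho^2/\theta}\big).$$
If $\rho>\theta$, subtracting $\theta$ and squaring yields $\rho\le2\theta/(1+\theta)$. If $\rho\le\theta$, the same bound holds because $\theta<1$.

Finally, take $x^+=ax+bu$ with $Q=R=1$. The closed loop pole $a/(1+b^2P_{N-1})$ moves continuously from $a$ to $0$ as $b$ ranges over $(0,\infty)$. When it equals one, (11) gives $a\Phi_N=1$. ∎

### C. Proof for Lemma 2

**Step 1: The problem.** Put $p_{N+1}=0$, $c_j=p_j-p_{j+1}$ and $d=q/(N-1)$. Then $c_1>0$, $c_j\ge0$ for $j\le N-2$, and $c_{N-1}=1-p_N<0$. Fix $\chi\in(0,\frac12]$ with $\sqrt{\varphi_0}+2\chi<\sqrt\varphi$.

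The large parameters $K\ge8N$, $\Lambda\ge1$, $L$, $H$ and the small parameter $\eta\le1$ are chosen in this order. Until Step 5, constants in $O(\cdot)$ depend only on $N,a,\lambda,p_j,q,\chi$.

The state is $(\xi,e,m_1,\dots,m_N,g_1,\dots,g_L)$ and the input is $(u',u'',n)$. We call $(m,g)$ the *memory*. The dynamics and the cost are
$$\xi^+=a\xi+u',\qquad e^+=u'',\qquad m_1^+=n,\qquad m_{j+1}^+=\lambda m_j,$$
$$g_1^+=\lambda K(m_N-m_{N-1}),\qquad g_{i+1}^+=\lambda(1-1/K)g_i,$$
$$2\ell=\xi^2+u''^2+\eta\Big(e^2+u'^2+n^2+\sum_j\chi^{2j}m_j^2+K^{-2}\sum_i\chi^{2(N+i)}g_i^2\Big).$$
The memory block of $A$ is strictly lower triangular with nonzero subdiagonal, and $n$ enters its first coordinate. So the system is controllable. This block has weighted norm at most $\chi+\chi^2\le2\chi\le1$. Hence $\sqrt\kappa=\omega=a$.

With $\mu=1-1/(2K)$, the memory is confined to the polytope $\mathcal M$ given by
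$$-j\le m_j\le\Lambda+j,\qquad m_j\le m_{j+1}+j+1\ \ (j<N),\qquad-2N\le\frac{g_i}{K\mu^{i-1}}\le\Lambda+2N .$$
Choose $L$ so that $|g_L|\le1$ on $\mathcal M$. Put $f=K^3+\sum_ig_i$, which is at least $K^3/2$ on $\mathcal M$. The remaining constraints are
$$\xi\ge c_1m_1-1, \tag{13}$$
$$\xi\ge\sum_{j=1}^Nc_jm_j-f, \tag{14}$$
$$e\ge d\sum_{j=1}^{N-1}m_j-\frac q{p_1}f-1, \tag{15}$$
together with $|\xi|,|e|,|u''|,|n|\le H$ and $|u'|\le(a+1)H$. Here $H>a(H_0+1)$, where $H_0$ exceeds $(p_1+p_N+q)\Lambda$ and the right-hand sides of (13)–(15) on $\mathcal M$. The problem is admissible for $\eta>0$.

On $\mathcal M$ we have $-N\le m_N-m_{N-1}<\Lambda+2N$. Inspection of the inequalities shows that the successor of a point in $\mathcal M$ lies in $\mathcal M$ exactly when
$$-1\le n\le\bar n(m_1):=\min(\lambda m_1+2,\ \Lambda+1).$$
It lies in the interior of $\mathcal M$ when $n=0$. Since $\xi^+$ and $e^+$ can be placed anywhere in $[-H,H]$, every state in $\mathcal X$ has a plan.

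**Step 2: Reduction to one variable for $\eta=0$.** Let $\xi_\tau,e_\tau,n_\tau,m_j(\tau),f_\tau$ denote planned values, and put $h=m_1(0)$. For $\eta=0$, the cost is
$$\tfrac12\xi_0^2+\tfrac12\sum_{\tau=1}^{N-1}(\xi_\tau^2+e_\tau^2).$$
By strict convexity in these variables, all minimizers have the same $\xi_\tau$ and $e_\tau$. For $\tau\ge1$, each is the positive part of its largest lower bound in (13)–(15).

Within the horizon, $g$ does not depend on the inputs. The inputs $n_1,\dots,n_{N-2}$ enter (13)–(15) with nonnegative coefficients, so we may set them to $-1$. Write $n_0=\lambda(h-r)$. Then $r$ ranges over $[r_-,\,h+1/\lambda]$, where $r_-=h-\bar n(h)/\lambda\in[-2/\lambda,0]$. The cost is convex in $r$, and
$$m_j(\tau)=\begin{cases}-\lambda^{j-1},&j<\tau,\\ \lambda^\tau(h-r),&j=\tau,\\ \lambda^\tau m_{j-\tau}(0),&j>\tau.\end{cases}$$
The bound (13) equals $\lambda c_1(h-r)-1$ at $\tau=1$ and is negative later.

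Put $R_\tau=\lambda^{-\tau}f_\tau$. At stage $\tau\ge1$, the bounds (14) and (15) equal
$$\lambda^\tau(p_\tau h-c_\tau r-R_\tau)\qquad\text{and}\qquad\lambda^\tau\big((N-\tau)dh-dr-qR_\tau/p_1\big), \tag{16}$$
up to errors $O(1+\max_j|m_j(0)-h|)$ that do not depend on $r$. For (14) at $\tau=N-1$, the error is nonpositive.

**Step 3: The ratio for $\eta=0$.** We show that, at every state,
$$\xi_{N-1}\le\big(\sqrt{\varphi_0}+O(1/K)\big)\,|(\xi_0,e_1)|. \tag{17}$$
Note that $e_1$ is the first planned value of $u''$.

For $0\le\tau\le N-2$, put $\Delta_\tau=m_{N-\tau}(0)-m_{N-1-\tau}(0)\ge-N$. The dynamics of $g$, the bound $|g_L|\le1$ and $K\ge8N$ give
$$R_{\tau+1}\ge(1-1/K)R_\tau+K\Delta_\tau+K^2-1\ge(1-1/K)R_\tau+K|\Delta_\tau|. \tag{18}$$
Since $(1-1/K)^N\ge\frac12$, the number $2R_{N-1}$ is an upper bound for every $R_\tau$, for $K^3/2$ and for $K\sum_\tau|\Delta_\tau|$.

Assume $\xi_{N-1}>0$, since (17) is otherwise trivial. Then
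$$0<\xi_{N-1}\le\lambda^{N-1}\big(h+(p_N-1)r-R_{N-1}\big), \tag{19}$$
so $R_{N-1}\le p_Nh+O(1)$. For large $K$, it follows that $h>0$, $K^3=O(h)$, $R_\tau=O(h)$ and $m_j(0)=h+O(h/K)$.

Let $\lesssim$ and $\approx$ denote relations that hold up to $O(h/K)$. Then $0\lesssim r$, and (18) gives $R_0\lesssim R_1\lesssim\dots\lesssim R_{N-1}$. Put $\zeta=h-R_1/p_1$. From (13) and (14) at $\tau=0$, and from (16), we get
$$c_1h\lesssim\xi_0,\qquad p_1\zeta\lesssim\xi_0,\qquad e_1\approx\max(0,\,q\zeta-dr). \tag{20}$$
Here we used that $q=0$ or $\lambda=1$. In particular, $\xi_0>0$ and $h=O(\xi_0)$. By the Cauchy–Schwarz inequality, (17) will follow from
$$\xi_{N-1}\lesssim\lambda^{N-1}\,\frac{p_1\xi_0+qe_1}{p_1^2+q^2}. \tag{21}$$

If $r=r_-$, then $r\approx0$, and (19) gives $\xi_{N-1}\lesssim\lambda^{N-1}\zeta$. By (20), we have $(p_1^2+q^2)\zeta\lesssim p_1\xi_0+qe_1$. This proves (21).

If $r>r_-$, then $r$ can be decreased. This lowers $\xi_{N-1}$ at the rate $\lambda^{N-1}(p_N-1)$. It raises each earlier $\xi_\tau$ at a rate of at most $\lambda^\tau c_\tau$, and each $e_\tau$ at a rate of at most $d$. Optimality therefore requires
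$$\lambda^{N-1}(p_N-1)\,\xi_{N-1}\le\sum_{\tau=1}^{N-2}\lambda^\tau c_\tau\xi_\tau+d\sum_{\tau=1}^{N-1}e_\tau. \tag{22}$$
For $\tau\le N-2$ we have $p_\tau h-R_1\le p_\tau\zeta$. Hence (16) and (20) give
$$\xi_\tau\lesssim\lambda^\tau\frac{p_\tau}{p_1}\xi_0\ \ (\tau\le N-2),\qquad e_\tau\lesssim\frac{N-\tau}{N-1}e_1,\qquad p_1e_1\lesssim q\xi_0 .$$
The right-hand side of (22) is thus $\lesssim\beta_1\xi_0+\beta_2e_1$. Moreover,
$$(p_1^2+q^2)(\beta_1\xi_0+\beta_2e_1)=(\beta_1p_1+\beta_2q)(p_1\xi_0+qe_1)-(\beta_2p_1-\beta_1q)(q\xi_0-p_1e_1).$$
The last product is nonnegative up to $O(h/K)$. Together with (6), this proves (21).

**Step 4: The ratio for $\eta>0$.** Write the cost as $\frac12|F\mathbf y|^2+\frac\eta2|G\mathbf y|^2$, and let $\mathbf y^\eta$ be the optimal plan from $x$. In this step, $C$ denotes constants that may depend on everything except $x$ and $\eta$.

Hoffman's theorem [15] states that the distance from a point $y$ to a nonempty polyhedron $\{y':My'\le b\}$ is at most $C_M|\max(My-b,0)|$, where $C_M$ depends only on $M$. The minimizers for $\eta=0$ are the plans with a prescribed value of $F\mathbf y$. So one of them, $\mathbf y^0$, satisfies
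$$|\mathbf y^\eta-\mathbf y^0|\le C|F(\mathbf y^\eta-\mathbf y^0)| .$$
Adding the two optimality conditions gives
$$|F(\mathbf y^\eta-\mathbf y^0)|^2\le\eta\,|G\mathbf y^\eta|\,|G(\mathbf y^\eta-\mathbf y^0)| .$$

We also have $|G\mathbf y^\eta|\le C|x|$. Away from the origin, this follows from boundedness. Near the origin, compare with the plan that has $n\equiv0$ and $\xi_\tau=e_\tau=0$ for $\tau\ge1$. That plan is feasible, is linear in $x$ and minimizes $|F\mathbf y|$. Combining the three estimates,
$$|\mathbf y^\eta-\mathbf y^0|\le C\eta|x|\le C\sqrt\eta\,\|x\|. \tag{23}$$
Take $\eta$ so small that the left-hand side is at most one on all of $\mathcal X$.

The estimates (17) and (23) control the component $\xi$ of the end point. Let $\hat w$ consist of its other components. We claim that
$$\|\hat w\|\le\big(2\chi+O(1/K)+C\sqrt\eta\big)\|x\|. \tag{24}$$
If $\xi_0\ge1$, this holds because $\|\hat w\|\le C\sqrt\eta$.

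If $\xi_0<1$, then (13) gives $h=O(1)$, so all $n_\tau$ are $O(1)$. For large $K$, the bound (15) at stage $N-1$ is then negative, and $e_{N-1}=0$. The initial memory contributes at most $2\chi\|x\|$ to $\|\hat w\|$. For the contribution of the inputs $n_\tau$ there are two cases.

- If some $m_j(0)\ge K$, then $\|x\|\ge\sqrt\eta\,\chi^NK$. The contribution is $O(\sqrt\eta)=O(1/K)\|x\|$.
- Otherwise, replacing all $n_\tau$ by zero makes every bound in (13)–(15) at most $-1$ for $\tau\ge1$. By (23) we have $\xi_\tau,e_\tau\ge-1$, so the plan remains feasible. The $n_\tau$ enter the cost only through positive multiples of $n_\tau^2$. Hence they are all zero.

This proves (24). Adding the estimates, we obtain
$$\|z^*_{N-1}(x)\|\le\big(\sqrt{\varphi_0}+2\chi+O(1/K)+C\sqrt\eta\big)\,\|(x,v_0^*(x))\| .$$
Fix $K$ so large that the first three terms add up to less than $\sqrt\varphi$. For every $\Lambda$, property 1 then holds for all small $\eta$.

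**Step 5: The closed loop.** Constants in $O(\cdot)$ may now depend on $K$, but not on $\Lambda$. Call a state *regular* if $|m_j-m_{j+1}|\le2$ and $|g_i|\le2K\mu^{i-1}$ for all $j$ and $i$. At such a state, $R_\tau=O(1)$ and the errors in (16) are $O(1)$.

Let $\eta=0$, let $h$ be large, and let $r$ be near $r_-$. Since $p_1>c_1$, every $\xi_\tau$ with $\tau\ge1$ is given by (14). By (16), the derivative of the cost with respect to $r$ is
$$h\big(\lambda^{2(N-1)}(p_N-1)-\beta_1p_1-\beta_2q\big)+O(1).$$
By (6), this is positive for $h\ge h^*$, where $h^*$ does not depend on $\Lambda$. Convexity then shows that every minimizer has $n_0=\bar n(h)$ and $\xi_{N-1}=\lambda^{N-1}h+O(1)$.

For $\eta>0$, (23) therefore gives
$$\bar n(h)-1\le n_0\le\bar n(h),\qquad\xi_{N-1}=\lambda^{N-1}h+O(1).$$
In particular, $|n_0-\lambda h|\le2$ and $n_0\ge\min(\lambda h,\Lambda)$. The next state is thus regular.

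We also have $n_\tau\le0$ for $\tau\ge1$. Otherwise, replacing these inputs by $\min(n_\tau,0)$ would preserve feasibility and lower the cost. At the point $Az^*_{N-1}$, we then have
$$\xi=a\lambda^{N-1}h+O(1),\qquad e=0,\qquad m_j\in[-1,0]\ \ (j<N),\qquad m_N=\lambda^Nh+O(1).$$
Since $a>\lambda p_N$, the constraints (13)–(15) hold strictly at this point if $h^*$ is large enough. Its memory is in the interior of $\mathcal M$, and $|\xi|\le a(H_0+1)<H$. Hence every regular state with $h\ge h^*$ belongs to $\mathbb X_N$.

Let $x_0$ have $m_j=\Lambda$ for all $j$, $g=0$, $\xi=p_1\Lambda$ and $e=q\Lambda$. Choose $\Lambda$ so that $\lambda^t\Lambda\ge h^*$ for all $t\le T$. By induction, $x_t$ is regular and has $m_1\ge\lambda^t\Lambda$ for $t\le T$. By (14), it has $\xi\ge p_1\lambda^t\Lambda-O(1)$. This gives property 2 for large $\Lambda$.

Finally, from $x_0$ apply $n\equiv0$. Set $\xi_\tau=\lambda^\tau p_{\tau+1}\Lambda$ and $e_\tau=q\Lambda$ for $\tau\le N-1$, and set both to zero afterwards. This trajectory is feasible and reaches the origin in finitely many steps. For $q=0$, its cost tends to $\frac12\Lambda^2\sum_{\tau=0}^{N-1}\lambda^{2\tau}p_{\tau+1}^2$ as $\eta\to0$. This gives property 3. ∎
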